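# Forward-KL Actors in Discrete Soft Actor-Critic: Hidden Objectives and a Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Asad et al. (2025) build discrete-action actors from an NPG or SPMA step followed by an entropy-regularized projection in the forward (FKL) or reverse (RKL) KL divergence. NPG-FKL performs best in their experiments, but their theory covers only RKL. We determine what the FKL variants converge to in the tabular setting with a constant step-size $\eta$ and entropy coefficient $\tau$. First, we identify the objective that each of the four updates ascends. For NPG-FKL it is risk-seeking, and every action keeps probability at least $e^{-1/(\eta\tau)}/A$, where $A$ is the number of actions. Second, we prove that SPMA-FKL with a centered baseline converges linearly to the soft-optimal policy. Our main result is a sharp threshold for NPG-FKL with the soft critic. For every discount factor and $A\ge4$, it lies at $\eta\sim1/(\tau\ln(1/\tau))$ as $\tau\to0$. Below it, the last iterate converges linearly on every MDP. Just above it, the policy alternates forever on a two-state MDP, even with exact evaluation. Finally, replacing one expectation in the critic by a log-sum-exp restores linear convergence for every step-size.

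## 1 Introduction

Soft Actor-Critic (Haarnoja et al., 2018) and its discrete version DSAC (Christodoulou, 2019) move the policy toward the softmax of the critic. Asad et al. (2025) generalize this step. Their actor computes an intermediate policy with natural policy gradient (NPG) or softmax policy mirror ascent (SPMA; Asad et al., 2024). It then projects this policy with an entropy bonus, in either direction of the KL divergence. The four combinations are NPG-RKL, SPMA-RKL, NPG-FKL and SPMA-FKL.

Their Atari experiments use constant step-sizes and favour the forward direction. Their guarantees concern the reverse direction, with decreasing step-sizes when $\tau>0$. Without the entropy bonus, the two tabular projections coincide. With it, they define different algorithms, and we ask:

<p align="center"><i>What do the forward-KL actors converge to, and for which step-sizes?</i></p>

**Contribution 1**: In Section 3, we find the objective that each update ascends. NPG-RKL and SPMA-FKL ascend the usual soft objective. NPG-FKL ascends an exponential utility, and SPMA-RKL replaces the Shannon entropy by a Rényi entropy. Both FKL variants impose a floor on the action probabilities.

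**Contribution 2**: We prove that SPMA-FKL with a centered baseline converges to the soft-optimal policy (Theorem 2). For small enough constant step-sizes, the rate is linear and independent of the number of states.

**Contribution 3**: We locate the critical step-size of NPG-FKL with the unmodified soft critic, including its leading constant (Theorems 3 and 4, Corollary 1). The threshold is the same for every number of Bellman steps. Its leading term depends on neither the discount factor nor the number of actions $A\ge4$.

**Contribution 4**: We modify the critic so that it evaluates the objective that NPG-FKL ascends. The resulting method converges linearly for every step-size (Theorem 5).

## 2 Preliminaries

We consider finite MDPs with $A\ge2$ actions, transition operator $P$, rewards $r\in[0,1]$ and discount factor $\gamma\in(0,1)$. Let $\mathcal H$ be the Shannon entropy. The actor entropy coefficient is $\tau>0$, and the critic entropy coefficient is $\zeta\in[0,\tau]$. For a step-size $\eta>0$ and an action distribution $p$, define

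$$h:=\eta\tau,\qquad H_\tau:=\frac{1+\tau\ln A}{1-\gamma},\qquad \sigma:=\frac{h}{1+h+h\ln A},\qquad \ell(p):=\ln p+\mathcal H(p).$$

Note that $\langle p,\ell(p)\rangle=0$ and $\ln p\le\ell(p)\le\ln A$. Functions of action vectors are applied state by state. Unless marked otherwise, $\|\cdot\|$ is the supremum norm.

**Policy evaluation.** A *backup* is a continuous function $J(p,q)$ that is nondecreasing in $q\in\mathbb R^A$ and satisfies $J(p,q+c)=J(p,q)+c$ for constants $c$. It defines the monotone $\gamma$-contraction $T^\pi q:=r+\gamma PJ(\pi,q)$. We write $q^\pi$ for its fixed point and $v^\pi:=J(\pi,q^\pi)$. The optimal values satisfy $q^*=r+\gamma Pv^*$ and $v^*=\max_pJ(p,q^*)$.

For $m\in\{1,2,\dots,\infty\}$, the critic is

$$q^0=q^{\pi_0},\qquad q^{t+1}=(T^{\pi_{t+1}})^mq^t, \tag{1}$$

and $\pi_0$ is uniform unless stated otherwise. Asad et al. (2025) use $J_\zeta(p,q):=\langle p,q\rangle+\zeta\mathcal H(p)$. Their clipping to $[0,H_\tau]$ is inactive for $\zeta\le\tau$. We call $J_\tau$ the *soft* backup, and denote its values and optimal policy by $v_\tau^\pi$, $v_\tau^*$ and $\pi_\tau^*$.

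**Policy optimization.** The intermediate policy is

$$\mu_t\propto\pi_t\,e^{\eta q^t}\quad\text{(NPG)},\qquad\qquad \mu_t=\pi_t\,[1+\eta(q^t-\langle\pi_t,q^t\rangle)]\quad\text{(SPMA)}.$$

The RKL projection is $\pi_{t+1}\propto\mu_t^{1/(1+h)}$. The FKL projection is

$$\pi_{t+1}=\arg\min_pF(\mu_t,p),\qquad F(\mu,p):=\mathrm{KL}(\mu\|p)-h\mathcal H(p).$$

For SPMA we use the *centered* baseline $\langle\pi_t,q^t\rangle$ and assume $\eta(\max q^t-\min q^t)<1$. The baseline of Asad et al. (2025) also contains $\zeta\mathcal H(\pi_t)$, so the two agree when $\zeta=0$. We return to the difference below.

## 3 Objectives Behind the Actor Updates

### 3.1 The Forward-KL Projection

**Lemma 1 (Probability Floor).** *For a positive distribution $\mu$, the FKL projection $\pi$ depends smoothly on $\mu$ and is the unique positive distribution with*

$$\mu=\pi\,(1+h\ell(\pi)). \tag{2}$$

*Consequently, $\pi(a)>e^{-1/h-\mathcal H(\pi)}\ge e^{-1/h}/A$ for every action. Moreover, $F(\mu,p)-F(\mu,\pi)\ge h\,\mathrm{KL}(p\|\pi)$ for every $p$.*

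The floor holds whatever the critic says. It also *decreases with the entropy of the policy*, and this dependence will cause the oscillation in Theorem 4.

### 3.2 The Four Objectives

Let $\mathcal H_\alpha(p):=\frac1{1-\alpha}\ln\sum_ap_a^\alpha$ be the Rényi entropy.

| Update | Objective | Positive fixed points |
|---|---|---|
| NPG-RKL | $\langle p,q\rangle+\tau\mathcal H(p)$ | $p\propto e^{q/\tau}$ |
| SPMA-FKL | $\langle p,q\rangle+\tau\mathcal H(p)$ | $p\propto e^{q/\tau}$ |
| NPG-FKL | $\tilde J(p,q):=\eta^{-1}\ln\langle p,e^{\eta q}\rangle+\tau\mathcal H(p)$ | $1+h\ell(p)\propto e^{\eta q}$ |
| SPMA-RKL | $\langle p,q\rangle+\frac{\tau}{1+h}\mathcal H_{1+h}(p)$ | $p^h\propto1+\eta(q-\langle p,q\rangle)$ |

*Table 1: The objective ascended by each actor update.*

**Proposition 1.** *Fix $q$. No update decreases its objective in Table 1. Its positive fixed points are exactly the interior stationary points of that objective.*

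**Comparing the objectives**: The logarithm in the RKL projection undoes the exponential NPG step. Likewise, the linear factor in (2) undoes the linear SPMA step. The other two pairings leave a bias. The uncentered SPMA baseline also leaves one: it replaces $\eta$ by $\eta/(1-\eta\zeta\mathcal H(\pi_t))$ in the first stage. By (2), the fixed points of SPMA-FKL then have temperature $\tau(1-\eta\zeta\mathcal H(\pi))$.

**Comparison to existing methods:** The loss $F$ is the confidence penalty of Pereyra et al. (2017). An equation like (2), with the opposite sign, appears in Brand (1999). For $\tau=0$, the ascent arguments for the FKL variants are the EM argument of Dayan and Hinton (1997). Mei et al. (2019), Chan et al. (2022) and Sanokowski et al. (2026) use forward-KL projections with the entropy placed in the target. Such projections are exact in the tabular setting and create no floor.

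## 4 Theoretical Guarantees

We first reduce convergence to two inequalities for the actor. The reduction combines modified policy iteration (Geist et al., 2019), the three-point analysis of Lan (2023) and the resolvent weights of Chen et al. (2026).

**Theorem 1 (Generic Reduction).** *Consider (1) with any backup $J$ and any policies $\pi_t$. Set $x_0:=v^*-v^{\pi_0}$ and $x_{t+1}:=v^*-J(\pi_{t+1},q^t)$. Suppose that, for some $\delta\ge0$ and all $t$,*

$$J(\pi_{t+1},q^t)\ge J(\pi_t,q^t)-\delta. \tag{3}$$

*Then $x_t\ge0$ and $0\le q^*-q^t\le\gamma Px_t+\gamma\delta/(1-\gamma)^2$. If $\delta=0$, then $q^t\le T^{\pi_{t+1}}q^t\le q^{t+1}$ and $v^*-v^{\pi_t}\le x_t$.*

*Suppose also that there are a policy $\nu$, vectors $K_t\ge0$ and $\rho\in[0,1)$ with*

$$x_{t+1}\le\langle\nu,q^*-q^t\rangle+\rho K_t-K_{t+1}+\delta. \tag{4}$$

*Then, for $\beta:=\max\{\rho,(1+\gamma)/2\}$,*

$$\|x_t+K_t\|\le\frac2{1-\gamma}\left(\beta^t\|x_0+K_0\|+\frac{\delta}{(1-\beta)(1-\gamma)^2}\right).$$

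All results below hold for every $m$. We begin with the FKL variant that ascends the soft objective.

**Theorem 2 (Convergence of SPMA-FKL).** *Let $\zeta=\tau$ and use the centered baseline. If $\eta H_\tau<1$, then $\pi_t\to\pi_\tau^*$. If $\eta(H_\tau+3\tau\ln^2A)\le(1-\gamma)/16$, then*

$$\|v_\tau^*-v_\tau^{\pi_t}\|\le\frac4{1-\gamma}\left(H_\tau+\frac{2(1+\ln A)}\eta\right)(1-\sigma)^t.$$

For NPG-FKL, the actor ascends $\tilde J$ while the critic evaluates $J_\tau$. The next two theorems show when this disagreement matters.

**Theorem 3 (Convergence of NPG-FKL).** *There are $h_0,C>0$, depending only on $\gamma$ and $A$, with the following property. Suppose that $\zeta=\tau$,*

$$h\le h_0\qquad\text{and}\qquad H_\tau e^{-1/h}\le\tau h^2.$$

*Then, on every MDP, NPG-FKL has a unique fixed point $\bar\pi$, and $\|v_\tau^*-v_\tau^{\bar\pi}\|\le C\tau h^2$. For every $\varepsilon\in(0,1)$,*

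$$\|\ln\pi_t-\ln\bar\pi\|\le\varepsilon\qquad\text{for all }\ t\ge\frac Ch\ln\frac{H_\tau}{\tau h\varepsilon}.$$

**Theorem 4 (Oscillation of NPG-FKL).** *Let $A\ge4$. There is $h_1>0$, depending only on $\gamma$ and $A$, with the following property. Suppose that*

$$h\le h_1\qquad\text{and}\qquad h^2e^{-1/h}\ge240\,\tau/\gamma.$$

*Then there is a deterministic two-state MDP, with a state $s$ and an action $a$, on which NPG-FKL satisfies*

$$\pi_t(a|s)\le0.01\ \text{ for odd }t,\qquad \pi_t(a|s)\ge0.99\ \text{ for even }t\ge2,$$

*for every $\zeta\in[0,\tau]$. Moreover, $v_\tau^*(s)-v_\tau^{\pi_t}(s)\ge e^{-1/h}/(4A)$ for all $t$.*

The example has two identical exit actions, one self-loop action and some very costly actions. When the policy splits between the exits, its entropy is about $\ln2$, which halves the floor on the costly actions. The state then has a high value, so the self-loop looks best. Once the policy commits to the self-loop, its entropy vanishes and the floor doubles. The value drops, and the exits look best again.

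Combining the two theorems gives our main result.

**Corollary 1 (Critical Step-Size).** *Fix $\gamma\in(0,1)$ and $A\ge4$. Let $\zeta=\tau$ and $L:=\ln(1/\tau)$. For all sufficiently small $\tau$:*

- *NPG-FKL converges linearly on every MDP if $\eta\tau\le1/(L+3\ln L)$;*
- *NPG-FKL fails to converge on some MDP if $1/(L-3\ln L)\le\eta\tau\le h_1$.*

Thus the critical step-size is $(1+o(1))/(\tau\ln(1/\tau))$. At the threshold, the cost of the floor becomes comparable to $\tau$, up to logarithmic factors. For $\eta=c/(\tau L)$, the regularized sub-optimality of the limit is $o(\tau)$ if $c<1$. If $c>1$, it can stay above $\tau^{1/c}/(4A)$ at every iteration.

Table 1 suggests a repair, namely to let the critic use $\tilde J$.

**Theorem 5 (NPG-FKL with a Matched Critic).** *Use the backup $\tilde J$ in (1). Let $q^*$ be its optimal action-value function and $\pi^*:=\arg\max_p\tilde J(p,q^*)$. For every $\eta>0$,*

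$$\max\big\{\|q^*-q^t\|,\ \tau\|\mathrm{KL}(\pi_t\|\pi^*)\|\big\}\le\frac2{1-\gamma}\left(H_\tau+\frac{1+\ln A}\eta\right)\max\left\{1-\sigma,\frac{1+\gamma}2\right\}^t.$$

*The intermediate policies converge to a policy whose sub-optimality in the unregularized MDP is at most $\min\{\tau,1/\eta\}\ln A/(1-\gamma)$.*

The two stages now have separate roles. The projected policy explores, with the floor of Lemma 1. The intermediate policy becomes optimal as $\eta$ grows, even when $\tau$ is fixed.

**Comparison to existing results:** For $\zeta=\tau$, Asad et al. (2025) prove an $\tilde O(1/t)$ bound for a mixture of RKL iterates with decreasing step-sizes. NPG-RKL is known to converge linearly for every constant step-size, both with exact evaluation (Cen et al., 2022) and with $m=1$ (Chen et al., 2026). Theorem 4 shows that this property fails for NPG-FKL, and Theorem 5 recovers it. Sanokowski et al. (2026) prove convergence of their forward-KL update for a fixed critic. Asadi and Littman (2017) show that the Boltzmann operator, which omits the critic entropy, can have several fixed points. The failure in Theorem 4 occurs even when $\zeta=\tau$, and for every $\gamma>0$. We know of no earlier convergence result for either FKL variant with $\tau>0$.

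## 5 Conclusion and Future Work

The direction of the KL projection changes the objective that a tabular actor optimizes. Centered SPMA-FKL solves the soft MDP. NPG-FKL solves it approximately up to a sharp step-size threshold, and can oscillate beyond it unless the critic is changed.

Our results assume tabular policies and noiseless Bellman updates, so they do not explain the Atari ranking. The step-sizes $\eta\le1$ used there are below our threshold when $\tau$ is small. Open directions include: (i) convergence conditions for NPG-FKL with $\zeta=0$; (ii) the critical step-size for two or three actions; and (iii) testing the matched critic with function approximation.

# Supplementary Material

## Organization of the Appendix

Appendix A derives the actor objectives, Appendix B proves the results of Section 4, and Appendix C contains three helper lemmas.

Except in Appendices B.4 and B.5, we divide all rewards and values by $\tau$, which leaves the policies unchanged. Then $\tau=1$, $\eta=h$, and all values lie in $[0,B]$ with $B:=H_\tau/\tau$. The soft backup becomes $J_1(p,q)=\langle p,q\rangle+\mathcal H(p)$. We use the identity

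$$J_1(u,q)-J_1(p,q)=\langle u-p,\,q-\ln p\rangle-\mathrm{KL}(u\|p). \tag{5}$$

## A Actor Objective Derivations

### A.1 Proof of Lemma 1

The function $F(\mu,\cdot)$ is strictly convex and infinite on the boundary of the simplex. Its minimizer is therefore characterized by $\mu/\pi=h\ln\pi+c$ for a constant $c$. Averaging under $\pi$ gives $c=1+h\mathcal H(\pi)$, which is (2). Smoothness follows from the implicit function theorem.

Since $\mu>0$, (2) gives $\ell(\pi)>-1/h$, which is the floor. Finally, $F(\mu,p)-F(\mu,\pi)$ is the Bregman divergence of $F(\mu,\cdot)$ at its minimizer. It is at least the Bregman divergence of $-h\mathcal H$, because $\mathrm{KL}(\mu\|\cdot)$ is convex. ∎

### A.2 Proof of Proposition 1

Write one update as $\pi\mapsto\mu\mapsto\pi'$, and let $W:=1+h(q-\langle\pi,q\rangle)$. The fixed-point equations in Table 1 follow from (2) for FKL, and from $\pi^{1+h}\propto\mu$ for RKL. Each says that the gradient of the corresponding objective is constant across actions. It remains to prove ascent.

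**NPG-RKL.** The policy $\pi'$ maximizes $J_1(p,q)-\mathrm{KL}(p\|\pi)/h$.

**NPG-FKL.** For every distribution $u$,

$$\tilde J(\pi,q)=\langle u,q\rangle-F(u,\pi)/h+\mathrm{KL}(u\|\mu)/h. \tag{6}$$

Hence $\tilde J(p,q)=\max_u[\langle u,q\rangle-F(u,p)/h]$. The update maximizes this bracket over $u$ and then over $p$, so it cannot decrease $\tilde J$.

**SPMA-FKL.** Here $\mu=\pi W$, so $h\langle\pi'-\pi,q\rangle=\langle\mu,\pi'/\pi-1\rangle\ge\langle\mu,\ln(\pi'/\pi)\rangle$. By Lemma 1,

$$J_1(\pi',q)-J_1(\pi,q)\ge[F(\mu,\pi)-F(\mu,\pi')]/h\ge\mathrm{KL}(\pi\|\pi'). \tag{7}$$

**SPMA-RKL.** Let $\alpha:=1+h$. The objective is $\langle p,q\rangle-h^{-1}\ln\|p\|_\alpha$. We have $\pi'=(\pi W)^{1/\alpha}/Z$ for a normalizer $Z$, so $\|\pi'\|_\alpha=1/Z$. Thus $h$ times the change in the objective is

$$\langle\pi',W\rangle-1+\ln(Z\|\pi\|_\alpha)\ge\ln(X\|\pi\|_\alpha),\qquad X:=Z\langle\pi',W\rangle=\sum_a\pi_a^{1/\alpha}W_a^{(1+\alpha)/\alpha}.$$

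Hölder's inequality gives $1=\sum_a\big(\pi_a^{1/(1+\alpha)}W_a\big)\pi_a^{\alpha/(1+\alpha)}\le(X\|\pi\|_\alpha)^{\alpha/(1+\alpha)}$. ∎

## B Theoretical Results

### B.1 Proof of Theorem 1

Since $q^0\le q^*$ and $T^\pi q^*\le q^*$, monotonicity gives $q^t\le q^*$ and $x_t\ge0$.

Let $d:=\delta/(1-\gamma)$. We show by induction that $T^{\pi_t}q^t\ge q^t-\gamma d$, which holds at $t=0$. Write $T:=T^{\pi_{t+1}}$. The induction hypothesis and (3) give $Tq^t\ge q^t-d$. Therefore $T^{k+1}q^t\ge T^kq^t-\gamma^kd$ for all $k$, and $k=m$ completes the induction.

Summing over $1\le k<m$ gives $q^{t+1}\ge Tq^t-\gamma d/(1-\gamma)$. Since $q^*-Tq^t=\gamma Px_{t+1}$ and $q^*-q^0=\gamma Px_0$, the bound on $q^*-q^t$ follows. If $\delta=0$, the same inequalities give $q^t\le Tq^t\le q^{t+1}\le q^{\pi_{t+1}}$. Hence $v^{\pi_{t+1}}\ge J(\pi_{t+1},q^t)$.

Let $P_\nu$ be the state transition matrix of $\nu$. Substituting the bound on $q^*-q^t$ in (4) gives

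$$x_{t+1}+K_{t+1}\le\gamma P_\nu x_t+\rho K_t+\delta/(1-\gamma)^2.$$

Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 2

**Convergence.** By (7), condition (3) holds with $\delta=0$. Hence $q^t$ increases to a limit $q^\infty$. The bounded sequence $J_1(\pi_t,q^t)$ increases by at least $\mathrm{KL}(\pi_t\|\pi_{t+1})$ at each step, so these divergences tend to zero.

By the floor, every limit point of $\pi_t$ is positive. By continuity, it is a fixed point of the actor for $q^\infty$, so it equals $\pi_\infty\propto e^{q^\infty}$. Passing to the limit in $q^t\le T^{\pi_{t+1}}q^t\le q^{t+1}$ gives $q^\infty=T^{\pi_\infty}q^\infty$. This is the soft optimality equation.

**Rate.** Write $\pi^*:=\pi_\tau^*$ and define

$$W^*:=1+h(q^*-\langle\pi^*,q^*\rangle),\qquad W:=1+h(q^t-\langle\pi_t,q^t\rangle)\ge\tfrac12,\qquad\mu^*:=\pi^*W^*.$$

Since $W^*=1+h\ell(\pi^*)>0$, the projection of $\mu^*$ is $\pi^*$. Take $S$ and $K$ from Lemma 3 and set $K_t:=K(\pi_t)$. Expanding the definitions and applying that lemma,

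$$\tfrac1h\langle\mu^*,\ln(W/W^*)\rangle+\mathcal H(\pi^*)-\mathcal H(\pi_t)=\tfrac1h[S(\pi_t)-\mathrm{KL}(\mu^*\|\mu_t)]\le(1-\sigma)K_t-K_{t+1}. \tag{8}$$

Let $\Delta:=q^*-q^t$ and $y:=v^*-J_1(\pi_t,q^t)$. Both lie in $[0,B]$, and

$$z:=(W-W^*)/h=y-\Delta-[\mathcal H(\pi^*)-\mathcal H(\pi_t)].$$

The inequality $\ln u\ge1-1/u$ gives $W^*\ln(W/W^*)\ge hz-2h^2z^2$. So the left side of (8) is at least $y-\langle\pi^*,\Delta\rangle-2h\langle\pi^*,z^2\rangle$.

Reeb and Wolf (2015, Theorems 1 and 2) prove that $(\mathcal H(p)-\mathcal H(p'))^2\le3\ln^2(A)\,\mathrm{KL}(p\|p')$ for all distributions on $A$ points. Also, $y\ge v^*-J_1(\pi_t,q^*)=\mathrm{KL}(\pi_t\|\pi^*)$. Therefore $z^2\le2B(y+\Delta)+6y\ln^2A$.

Set $\xi:=4h(B+3\ln^2A)$, so that $\xi\le(1-\gamma)/4$. Then (8) yields

$$(1-\xi)y\le(1+\xi)\langle\pi^*,\Delta\rangle+(1-\sigma)K_t-K_{t+1}.$$

We have $x_{t+1}\le y$ by (7), and $\Delta\le\gamma Px_t$ by Theorem 1. Moreover, $\gamma(1+\xi)/(1-\xi)\le(1+\gamma)/2$. Apply Lemma 2 to $x_t$ and $K_t/(1-\xi)$, with $\gamma'=(1+\gamma)/2$ and $d=0$. Since $\sigma\le h\le(1-\gamma)/4$, the rate is $1-\sigma$. The result follows from $v^*-v^{\pi_t}\le x_t$, $x_0\le B$ and $K_0\le(1+\ln A)/h$. ∎

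### B.3 Proof of Theorem 3

The hypothesis reads $Be^{-1/h}\le h^2$. Below, $C$ denotes constants that depend only on $\gamma$ and $A$, and $h_0$ is chosen small in terms of them.

The map sending $\pi$ to its update under $q^\pi$ is continuous and preserves the set $\{\pi\ge e^{-1/h}/A\}$. By Brouwer's theorem it has a fixed point $\bar\pi$. Let $\bar q:=q^{\bar\pi}$. We show that the iterates converge to this arbitrarily chosen fixed point, which also proves uniqueness.

**Step 1: Approximate optimality.** For an update $\pi\mapsto\pi'$ with critic $q$, define

$$w:=1+h\ell(\pi'),\qquad b:=\ell(\pi')-h^{-1}\ln w\ge0.$$

By (2), up to constants across actions,

$$\ln\pi'+\ln w=\ln\pi+hq,\qquad\text{equivalently}\qquad h(q+b-\ln\pi')=\ln(\pi'/\pi). \tag{9}$$

For every distribution $u$, (5) and (9) give

$$J_1(u,q)-J_1(\pi',q)\le\tfrac1h\mathrm{KL}(u\|\pi)-\left(\tfrac1h+1\right)\mathrm{KL}(u\|\pi')+\langle\pi'-u,b\rangle.$$

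The Gibbs variational inequality gives $\langle u,-2b\rangle\le\mathrm{KL}(u\|\pi')+\langle\pi',e^{-2b}-1\rangle$. Also, $e^{-2b}-1+2b\le2\min\{b,b^2\}$. By Lemma 4, with $\delta:=Ch^2$,

$$J_1(u,q)-J_1(\pi',q)\le\tfrac1h\mathrm{KL}(u\|\pi)-\left(\tfrac1h+\tfrac12\right)\mathrm{KL}(u\|\pi')+\delta. \tag{10}$$

At the fixed point, (10) gives $\max_uJ_1(u,\bar q)\le J_1(\bar\pi,\bar q)+\delta$. Hence $v^*-v^{\bar\pi}\le\delta/(1-\gamma)$, which is the stated bias.

Along a run, $u=\pi_t$ in (10) gives (3). The choice $u=\pi_\tau^*$ gives (4), with $K_t=(\frac1h+\frac12)\mathrm{KL}(\pi_\tau^*\|\pi_t)$ and $\rho=1/(1+h/2)$. For small $h$, we have $\beta=\rho\le1-h/3$. By Theorem 1, for $t\ge Ch^{-1}\ln(B/h)$,

$$\|q^*-q^t\|\le Ch,\qquad\mathrm{KL}(\pi_\tau^*\|\pi_t)\le Ch^2.$$

Applying Theorem 1 to the constant run gives the same bounds for $(\bar\pi,\bar q)$. Let $\Delta_t:=q^t-\bar q$. By Pinsker's inequality, for these $t$ and at every state,

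$$\|\Delta_t\|\le Ch,\qquad\|\pi_t-\bar\pi\|_1\le Ch. \tag{11}$$

**Step 2: Closeness of the logits.** At each state, label as $1$ an action that is most likely under $\bar\pi$. By (11), $\pi_t(1)\ge1/(2A)$. Write $\bar\ell,\bar w,\bar b$ for the quantities at the fixed point, and define

$$E_t(a):=\ln\frac{\pi_t(a)}{\pi_t(1)}-\ln\frac{\bar\pi(a)}{\bar\pi(1)},\qquad D_t:=\ell_1(\pi_t)-\bar\ell_1.$$

Then $\ell_a(\pi_t)-\bar\ell_a=E_t(a)+D_t$. The entropy is $\frac12$-Hölder continuous, so (11) gives $|D_t|\le C\sqrt h$.

For the update $\pi_t\mapsto\pi_{t+1}$, the mean value theorem gives

$$\ln w_a-\ln\bar w_a=h(E_{t+1}(a)+D_{t+1})/\hat w_a,$$

where $\hat w_a$ lies between $w_a$ and $\bar w_a$. For small $h$, we have $0<\hat w_a\le2$ and $\hat w_1\ge1/2$.

Subtract (9) at the fixed point from (9) along the run, and then subtract the equation for action $1$. This gives

$$E_{t+1}(a)=(1-\alpha_a)E_t(a)+\alpha_a\left[\hat w_a(\Delta_t(a)-\Delta_t(1))+\left(\frac{\hat w_a}{\hat w_1}-1\right)D_{t+1}\right], \tag{12}$$

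where $\alpha_a:=h/(h+\hat w_a)\in[h/3,1)$.

The bracket is at most $C\sqrt h$ in absolute value. The floor gives $\|E_t\|\le C/h$ at all times. Hence, after a further $Ch^{-1}\ln(1/h)$ iterations, $\|E_t\|\le C\sqrt h\le1$ permanently.

**Step 3: Contraction.** Let $\omega_a:=1+|\bar\ell_a|$, and let $\|E\|_*$ be the maximum of $|E(a)|/\omega_a$ over states and actions. Since $\bar\pi_a\le e^{\bar\ell_a}$, we have $\bar\pi_a\omega_a^2\le C$. We need three estimates, valid after Step 2.

*(i) The term $D_t$.* Interpolate by $p^\lambda\propto\bar\pi e^{\lambda E_t}$ for $\lambda\in[0,1]$. Then $p^\lambda\le e^2\bar\pi$ and $|\ell(p^\lambda)-\bar\ell|\le2+\ln A$. Since $E_t(1)=0$,

$$\frac{d}{d\lambda}\ell_1(p^\lambda)=-\sum_ap^\lambda_a\,(1+\ell_a(p^\lambda))\,E_t(a).$$

Therefore $|D_t|\le C\|E_t\|_*$.

*(ii) Its coefficient.* The same bound on $\ell$ gives $|\hat w_a-1|\le Ch\omega_a$. Since $\omega_1\le C$, we get $|\hat w_a/\hat w_1-1|\le Ch\omega_a$.

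*(iii) The effect on the critic.* From $\ln(\pi_t/\bar\pi)=E_t-\ln\langle\bar\pi,e^{E_t}\rangle$ we obtain

$$|\ln(\pi_t/\bar\pi)|\le C\sqrt h,\qquad|\pi_t(a)-\bar\pi(a)|\le C\bar\pi_a\omega_a\|E_t\|_*.$$

By (5) and (9),

$$g_t:=J_1(\pi_t,\bar q)-J_1(\bar\pi,\bar q)=-\langle\pi_t-\bar\pi,\bar b\rangle-\mathrm{KL}(\pi_t\|\bar\pi).$$

The divergence is at most $\langle\pi_t-\bar\pi,\ln(\pi_t/\bar\pi)\rangle$, and Lemma 4 gives $\sum_a\bar\pi_a\omega_a\bar b_a\le Ch$. Thus $\|g_t\|\le C\sqrt h\,\|E_t\|_*$.

Now set $N_t:=\max\{\|E_t\|_*,16\|\Delta_t\|\}$. Evaluate (12) at a state and action attaining $\|E_{t+1}\|_*$. By (i) and (ii),

$$\|E_{t+1}\|_*\le(1-\alpha_a)N_t+\alpha_a\left[\tfrac14N_t+Ch\|E_{t+1}\|_*\right].$$

For $Ch\le1/4$, this gives $\|E_{t+1}\|_*\le(1-\alpha_a/2)N_t\le(1-h/6)N_t$.

Next, $T^{\pi_{t+1}}q-\bar q=\gamma P(\langle\pi_{t+1},q-\bar q\rangle+g_{t+1})$ for every $q$. So, for every $m$,

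$$\|\Delta_{t+1}\|\le\gamma\|\Delta_t\|+\|g_{t+1}\|/(1-\gamma).$$

By (iii), $16\|\Delta_{t+1}\|\le(\gamma+C\sqrt h)N_t\le(1-h/6)N_t$ for small $h$.

Hence $N_{t+1}\le(1-h/6)N_t$. At the end of Step 2 we have $N_t\le C$. Since $\omega_a\le C/h$, we also have $\|\ln\pi_t-\ln\bar\pi\|\le CN_t/h$. Adding the lengths of the three phases gives the iteration bound. ∎

### B.4 Proof of Theorem 4

We use the original units. Let

$$\varphi:=e^{-1/h},\qquad G:=\frac{(A-3)\varphi}{2\tau}.$$

The hypothesis gives $G\ge120/(\gamma h^2)$. Terms $o(1)$ tend to zero as $h\to0$, uniformly in $t$, $m$, $\zeta$ and the admissible $\tau$.

**The MDP.** The states are $s$ and $\bot$. At $\bot$, every action stays at $\bot$ with reward $1/2$. At $s$, the actions are as follows.

| Action | Reward | Next state |
|---|---|---|
| $1,2$ | $1/2$ | $\bot$ |
| $3$ | $1/2+0.7\gamma\tau G$ | $s$ |
| $4,\dots,A$ | $0$ | $\bot$ |

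The rewards lie in $[0,1]$ for small $h$. The policy at $\bot$ stays uniform, so $q^t(s,3)$ is the only critic entry that changes. By symmetry, actions $1$ and $2$ always have equal probability, and so do actions $4,\dots,A$.

Define $Z_t:=[q^t(s,3)-q^t(s,1)]/(\tau G)$. If the policy at $s$ is $p$, one Bellman step acts on this quantity by

$$f_p(Z)=\gamma\left[0.7+p_3Z-\frac{p_4}\varphi+\frac{\zeta(\mathcal H(p)-\ln A)}{\tau G}\right]. \tag{13}$$

The last term is $o(1)$.

**The actor.** Suppose that $|Z_t|\ge\gamma/40$. Call action $3$ the winner if $Z_t>0$, and call actions $1,2$ the winners otherwise. Let $k\in\{1,2\}$ be the number of winners.

Every other action $a$ has a critic value lower than theirs by at least $\tau\gamma G/40$. For $a\ge4$, this uses $\tau G\le1/2$. Both $\pi_t$ and $p:=\pi_{t+1}(\cdot|s)$ are at least $\varphi/A$, so

$$w_a:=\frac{\mu_t(a|s)}{p_a}\le\frac{A^2}{\varphi^2}\,e^{-h\gamma G/40}\le A^2\varphi=o(h).$$

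By (2), $p_a=\varphi\,e^{w_a/h-\mathcal H(p)}$. The winners therefore carry mass $1-o(1)$, and $\mathcal H(p)=\ln k+o(1)$. We conclude that

$$p_a=(1+o(1))\,\varphi/k\qquad\text{for every action $a$ that is not a winner}. \tag{14}$$

**The cycle.** Define

$$I:=[-0.34/\varphi,\ \gamma/4],\qquad I_-:=[-0.34/\varphi,\ -\gamma/40],\qquad I_+:=[\gamma/40,\ \gamma/4].$$

Suppose that $Z_t\in I_-$, so $k=2$. By (14), $p_4/\varphi=1/2+o(1)$, and $p_3Z\in[-0.17-o(1),\,o(1)]$ for $Z\in I$. By (13),

$$f_p(I)\subseteq\gamma\,[0.03-o(1),\ 0.2+o(1)]\subseteq I_+.$$

Suppose instead that $Z_t\in I_+$, so $k=1$ and $p_4/\varphi=1+o(1)$. For $Z\in I$,

$$\gamma\,(-0.3-0.34/\varphi-o(1))\le f_p(Z)\le\gamma\,(-0.05+o(1)).$$

Since $\gamma<1$ is fixed, $f_p(I)\subseteq I_-$ for small $h$.

Both intervals are closed subsets of $I$. Therefore $Z_{t+1}=f_p^m(Z_t)$ lies in the opposite interval for every $m$, including $m=\infty$.

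Finally, $Z_0$ is the fixed point of (13) for uniform $p$. Thus $\varphi Z_0=-\gamma/(A-\gamma)+o(1)$. Since $0<\gamma/(A-\gamma)<1/3$, we have $Z_0\in I_-$. So $Z_t\in I_-$ for even $t$ and $Z_t\in I_+$ for odd $t$. By (14), action $3$ has the claimed probabilities.

**Sub-optimality.** The soft-optimal values satisfy $q^*(s,\cdot)\le v_\tau^*(s)$ and $q^*(s,4)=q^*(s,1)-1/2$. By the floor,

$$v_\tau^{\pi_t}(s)\le J_\tau(\pi_t,q^*)(s)\le v_\tau^*(s)-\frac\varphi{2A}+\tau\ln A.$$

Since $\tau=o(\varphi)$, the gap is at least $\varphi/(4A)$. ∎

### B.5 Proof of Corollary 1

The function $e^{-1/h}/h^2$ increases on $(0,1/2)$. If $1/h\ge L+3\ln L$, then

$$\frac{H_\tau e^{-1/h}}{\tau h^2}\le\frac{H_\tau(L+3\ln L)^2}{L^3}\to0,$$

so Theorem 3 applies. If $1/h\le L-3\ln L$, then $h^2e^{-1/h}/\tau\ge L\to\infty$, so Theorem 4 applies. ∎

### B.6 Proof of Theorem 5

The function $\tilde J$ is a backup, and Proposition 1 gives (3) with $\delta=0$. The maximizer $\pi^*$ is unique and positive, because the entropy is strictly concave and has infinite slope at the boundary.

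Let $\mu^*\propto\pi^*e^{hq^*}$. By Proposition 1, its projection is $\pi^*$. By (6), $v^*=\langle\mu^*,q^*\rangle-F(\mu^*,\pi^*)/h$. Apply (6) with $u=\mu^*$, followed by Lemma 3:

$$\begin{aligned}
x_{t+1}&\le v^*-\tilde J(\pi_t,q^t)\\
&=\langle\mu^*,q^*-q^t\rangle+[S(\pi_t)-\mathrm{KL}(\mu^*\|\mu_t)]/h\\
&\le\langle\mu^*,q^*-q^t\rangle+(1-\sigma)K(\pi_t)-K(\pi_{t+1}).
\end{aligned}$$

This is (4) with $\nu=\mu^*$ and $\delta=0$. Theorem 1 and the bounds on $K$ in Lemma 3 give the rate. By continuity, $\mu_t\to\mu^*$.

Let $\Omega(u):=-\min_pF(u,p)/h$. By (6), $\max_p\tilde J(p,q)=\max_u[\langle u,q\rangle+\Omega(u)]$. Thus $\mu^*$ is optimal for the MDP with the additional per-step reward $\Omega$.

Clearly $\Omega\le\ln A$. Choosing $p=u$ gives $\Omega\ge0$, and choosing $p$ uniform gives $\Omega\ge(1-1/h)\ln A$. So $\Omega$ varies by at most $\min\{1,1/h\}\ln A$. Removing it changes the difference between the values of two policies by at most this amount divided by $1-\gamma$. ∎

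## C Helper Lemmas

**Lemma 2.** *Let $M$ be a stochastic matrix, $\gamma',\rho\in[0,1)$ and $d\ge0$. Suppose that $x_t,K_t\ge0$ satisfy $x_{t+1}+K_{t+1}\le\gamma'Mx_t+\rho K_t+d$. Then, for $\beta:=\max\{\rho,(1+\gamma')/2\}$,*

$$\|x_t+K_t\|\le\frac2{1-\gamma'}\left(\beta^t\|x_0+K_0\|+\frac d{1-\beta}\right).$$

*Proof.* The matrix $R:=(1-\gamma'/\beta)\sum_{k\ge0}(\gamma'M/\beta)^k$ is stochastic. Entrywise, it satisfies $\gamma'RM\le\beta R$ and $R\ge\frac{1-\gamma'}2I$. Hence $R(x_{t+1}+K_{t+1})\le\beta R(x_t+K_t)+d$. Iterate this inequality and use the lower bound on $R$. ∎

The next lemma strengthens, for our projection, the four-point property of Csiszár and Tusnády (1984).

**Lemma 3.** *Let $\mu^*$ be positive with FKL projection $\pi^*$. Define*

$$S(p):=F(\mu^*,p)-F(\mu^*,\pi^*),\qquad K(p):=\frac{S(p)}{h(1-\sigma)}.$$

*If $\mu$ is positive with projection $\pi$, then $K(\pi)\le\mathrm{KL}(\mu^*\|\mu)/h$. Moreover, $K(p)\ge\mathrm{KL}(p\|\pi^*)$ for all $p$, and $K(p)\le(1+\ln A)/h$ for uniform $p$.*

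*Proof.* Let $f(\mu):=\min_pF(\mu,p)$. Its second derivative in a direction $z$ with $\sum_az_a=0$ is

$$\min_{y:\,\sum_ay_a=0}\ \sum_a\left[\frac{z_a^2}{\mu_a}-\frac{2z_ay_a}{\pi_a}+\frac{(\mu_a+h\pi_a)y_a^2}{\pi_a^2}\right]\ge\sum_a\frac{z_a^2}{\mu_a}\cdot\frac h{\mu_a/\pi_a+h}\ge\sigma\sum_a\frac{z_a^2}{\mu_a}.$$

The first inequality drops the constraint on $y$. The second uses $\mu_a/\pi_a\le1+h\ln A$, which follows from (2). Hence $f+\sigma\mathcal H$ is convex.

By the envelope theorem, $\nabla f(\mu)=\ln(\mu/\pi)$ up to a constant. Therefore

$$\sigma\,\mathrm{KL}(\mu^*\|\mu)\le f(\mu^*)-f(\mu)-\langle\ln(\mu/\pi),\mu^*-\mu\rangle=\mathrm{KL}(\mu^*\|\mu)-S(\pi).$$

This is the first claim, and the second follows from Lemma 1. For uniform $p$, we have $F(\mu^*,p)\le(1-h)\ln A$. Since $F\ge-h\ln A$ everywhere, $S(p)\le\ln A$. Finally, $\ln A/(1-\sigma)\le1+\ln A$. ∎

**Lemma 4.** *Suppose that $h\le1/2$ and $Be^{-1/h}\le h^2$. Let $\pi'$ be the NPG-FKL update of $\pi\ge e^{-1/h}/A$ with $q\in[0,B]^A$. Put $\ell:=\ell(\pi')$, $w:=1+h\ell$ and $b:=\ell-h^{-1}\ln w$. Then, for a constant $C$ depending only on $A$,*

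$$\sum_a\pi'_a\min\{b_a,b_a^2\}\le Ch^2,\qquad\sum_a\pi'_a(1+|\ell_a|)\,b_a\le Ch.$$

*Proof.* We use $\pi'_a\le e^{\ell_a}=e^{(w_a-1)/h}$ and bound the contribution of each action.

*Case $w_a\ge1/2$.* Here $b_a\le h\ell_a^2$, and $\pi'_a(1+|\ell_a|)^4\le C$. Both bounds follow.

In the remaining cases, $-1/h<\ell_a<0$ and $b_a\le h^{-1}\ln(1/w_a)$. Since $1+|\ell_a|\le2/h$, it suffices to show that $\pi'_ab_a\le Ch^2$.

*Case $h\le w_a<1/2$.* Here $\pi'_ab_a\le e^{-1/(2h)}h^{-1}\ln(1/h)\le Ch^2$.

*Case $w_a<h$.* Here $\pi'_a\le e^{1-1/h}$. By (2),

$$w_a=\frac{\mu_a}{\pi'_a}\ge\frac{\pi_ae^{-hB}}{\pi'_a}\ge\frac{e^{-hB-1}}A.$$

Therefore $\pi'_ab_a\le e^{1-1/h}\,[B+(1+\ln A)/h]\le Ch^2$. ∎
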